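\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Local Convergence of Fourier--Hermite Dynamic Programming by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the local quadratic convergence theorem of Hassan and S\"arkk\"a for Fourier--Hermite dynamic programming (FHDP). The theorem concerns convergence to the solution of a transformed problem, with control Hessians that are positive definite at the iterates and at the solution. That problem is rebuilt in every iteration, and we take its solution to be common to all iterations, as is automatic for affine dynamics. The proof differentiates one completion-of-squares identity. It needs no costates, stagewise error recursions, or comparison with Newton's method, and it asks only for continuously differentiable dynamics. We also show that without a common solution the rate can be merely linear.
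\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{onlinear} optimal control problems are often solved by repeatedly improving a nominal trajectory. Differential dynamic programming (DDP) \cite{mayne1966,jacobson1970} does this with Taylor polynomials of the action-value functions. Fourier--Hermite dynamic programming (FHDP), due to Hassan and S\"arkk\"a \cite{hassan2023}, uses truncated Hermite series instead. Their main theorem \cite[Thm.~1]{hassan2023} asserts quadratic convergence. Its proof identifies FHDP with DDP on a transformed problem and then quotes the convergence theorem for DDP, which carries the difficulty.

The proofs for DDP known to us follow two routes. The first shows that the DDP step agrees with the Newton step up to a quadratic error and then appeals to the convergence of Newton's method \cite{murray1984,di2019}. The second estimates the error stage by stage (cf.\ \cite{liao1990}). For example, the proof of Xu, Gould, and Shames \cite{xu2025} for a constrained variant compares costates with value gradients by a backward induction, and then bounds the new trajectory by a forward induction. The shortest argument that we know, by Pavlov, Shames, and Manzie \cite{pavlov2020}, has only the forward induction. However, it starts from an expansion \cite[eq.~(16)]{pavlov2020} relating the backward passes at two different trajectories, and establishing such an expansion is the purpose of the backward induction in \cite{xu2025}.

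The contribution of this paper is a proof in which one exact identity replaces both inductions and the reduction to DDP. We measure a control sequence by its deviations from the new feedback law. In these coordinates the next iterate is the origin, and the transformed cost is a sum of squares plus Taylor remainders. Differentiating at the solution gives the quadratic estimate.

The statement in \cite{hassan2023} needs interpretation, because its transformed problem depends on the iteration. We prove it, as a local result with positive definite control Hessians, in the sense that the original argument requires: one solution serves for all iterations. We show that this condition is necessary up to second-order terms. We also show that the statement is false if the transformed problem is instead frozen at the limit or built from exact value functions.

The ingredients are classical. Rewriting a cost by telescoping auxiliary functions is the device behind Krotov's sufficient conditions \cite{krotov1967}, and completion of squares is standard in linear quadratic control \cite{astrom1970}. Exact formulas for cost differences were used to derive DDP algorithms by Mayne \cite{mayne1973}, and feedback was used to parametrize trajectories by Hauser \cite{hauser2002}. We have not seen the convergence rate obtained by differentiating such an identity at the solution.

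Sec.~\ref{sec:ddp} sets up the backward and forward passes, and Sec.~\ref{sec:fh} describes FHDP and its transformed problem. The proof is in Sec.~\ref{sec:proof}. Sec.~\ref{sec:small} treats small covariances without a common solution, Sec.~\ref{sec:examples} gives the counterexamples, and Sec.~\ref{sec:conclusion} concludes.

\section{Differential Dynamic Programming}
\label{sec:ddp}
In this section, we fix the notation and write one iteration in a form that covers both methods.

\subsection{Problem formulation}
Fix $x_1\in\mathbb{R}^n$. A control sequence $u=(u_1,\dots,u_{T-1})$, with $u_k\in\mathbb{R}^s$, generates states by $x_{k+1}=f_k(x_k,u_k)$. We write $z_k=(x_k,u_k)$ for $k<T$ and $z_T=x_T$, and regard these as functions of $u$. The cost to be minimized is
\begin{equation}
J(u)=\sum_{k=1}^{T}\ell_k(z_k(u)).
\end{equation}

\subsection{Backward and forward passes}
Let $\hat u$ be the nominal control sequence and $\hat z_k=z_k(\hat u)$. The backward pass successively forms the functions
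\begin{equation}
Q_T=\ell_T,\qquad Q_k=\ell_k+V_{k+1}\circ f_k\quad(k<T),
\label{eq:Q}
\end{equation}
and replaces each by a quadratic model $q_k$ centered at $\hat z_k$. In DDP, $q_k$ is the second-order Taylor polynomial. The value models are $V_T=q_T$ and $V_k(x)=\min_v q_k(x,v)$ for $k<T$.

We call $\hat u$ \emph{admissible} if every control Hessian $A_k=\nabla^2_{vv}\,q_k(x,v)$ in its backward pass is positive definite. In that case $V_k$ is quadratic, the minimizer $v=\pi_k(x)$ is affine in $x$, and
\begin{equation}
q_k(x,v)=V_k(x)+\tfrac12\,(v-\pi_k(x))^\top A_k\,(v-\pi_k(x)).
\label{eq:square}
\end{equation}
The forward pass runs the dynamics from $x_1$ with $u_k=\pi_k(x_k)$. We denote the resulting controls by $u^+$. The iterates are $u^{(i+1)}=u^+$ with $\hat u=u^{(i)}$.

\section{Fourier--Hermite Dynamic Programming}
\label{sec:fh}
In this section, we recall the method and the statement to be proved. As in \cite[Thm.~1]{hassan2023}, the expectations are exact and there is no regularization or line search.

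\subsection{Fourier--Hermite model}
Fix positive definite covariances $\Sigma_k=\Lambda_k\Lambda_k^\top$ and put
\begin{equation}
(G_kg)(z)=\int g(z')\,\mathcal{N}(z'\mid z,\Sigma_k)\,dz'.
\label{eq:G}
\end{equation}
Throughout, the data are measurable, and $G_k|\ell_k|$ and $G_k\|f_k\|^2$ are finite everywhere. This only says that $G_kQ_k$ exists for every quadratic $V_{k+1}$. With $\xi=\Lambda_k^{-1}(z-\hat z_k)$, FHDP uses the model
\begin{equation}
q_k(z)=a+b^\top\xi+\tfrac12\operatorname{tr}\{C(\xi\xi^\top-I)\},
\label{eq:fh}
\end{equation}
where $a$, $b$, and $C$ are the expectations of $Q_k(z)$, $Q_k(z)\,\xi$, and $Q_k(z)(\xi\xi^\top-I)$ for $z\sim\mathcal{N}(\hat z_k,\Sigma_k)$.

\subsection{Transformed problem}
\label{sec:transformed}
Let $\bar Q_k=G_kQ_k$. The transformed problem of \cite{hassan2023} keeps the dynamics and has the costs
\begin{equation}
\bar\ell_T=\bar Q_T,\qquad \bar\ell_k=\bar Q_k-V_{k+1}\circ f_k\quad(k<T).
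\label{eq:barl}
\end{equation}
Its total cost is
\begin{equation}
\bar J_{\hat u}(u)=\sum_{k=1}^T\bar\ell_k(z_k)=J(u)+\sum_{k=1}^T(G_kQ_k-Q_k)(z_k).
\label{eq:barJ}
\end{equation}
The subscript records that the $V_k$ come from the backward pass at $\hat u$. Gradients of $\bar J_{\hat u}$ are always taken with the subscript fixed.

The hypotheses of \cite[Thm.~1]{hassan2023} are that the $f_k$ are $C^3$, that the transformed problem has a unique solution $u^*$ whose trajectory lies in a convex set $D$ together with the iterates, and that the control Hessians of the $\bar Q_k$ are positive definite. The conclusion bounds each $\|u_k^{(i+1)}-u_k^*\|$ by a constant times the squared error of $u^{(i)}$. Three points are implicit there, and we read them as follows.
\begin{enumerate}
\item The sequence $u^*$ solves the transformed problem of every iteration. Indeed, the proof in \cite{hassan2023} needs the current $V_{k+1}$ in \eqref{eq:barl} to reproduce the FHDP step, and it uses the same solution at all steps.
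\item The result is local, as \cite{hassan2023} says in introducing it. Convergence requires a nearby start, and a single constant for the whole run is claimed for bounded iterates.
\item Positive definiteness holds for the nominal trajectories in $D$, including the solution.
\end{enumerate}
Sec.~\ref{sec:examples} shows that the statement fails if any one of these is dropped.

\section{Theoretical Results}
In this section, we prove the convergence theorem and then apply the same estimate to small covariances.

\subsection{Convergence analysis}
\label{sec:proof}
We begin with a known property of the Hermite coefficients (cf.\ \cite{sarmavuori2012} and \cite[Lem.~2]{hassan2023}), whose proof we include.

\begin{lemma}[Second-order contact]
\label{lem:contact}
If $G_k|g|$ is finite everywhere, then $G_kg$ is smooth. The remainder $R_k=\bar Q_k-q_k$ has zero gradient and zero Hessian at $\hat z_k$.
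\end{lemma}

\begin{proof}
The integral \eqref{eq:G} is $\exp(-z^\top\Sigma_k^{-1}z/2)$ times a Laplace transform that converges absolutely everywhere, so it can be differentiated under the integral sign to any order. Differentiating the Gaussian density once and twice gives $\nabla\bar Q_k(\hat z_k)=\Lambda_k^{-\top}b$ and $\nabla^2\bar Q_k(\hat z_k)=\Lambda_k^{-\top}C\Lambda_k^{-1}$. These are also the derivatives of \eqref{eq:fh}.
\end{proof}

The next lemma contains the main argument.

\begin{lemma}[One-step estimate]
\label{lem:step}
Let the $f_k$ be $C^1$. Then the admissible controls form an open set, on which $\hat u\mapsto u^+$ is continuous. For each closed ball $B$ in this set there is $c>0$ such that, for all $\hat u,u\in B$,
\begin{align}
\|u^+-u\|&\le c\,\big(\|\nabla\bar J_{\hat u}(u)\|+\|\hat u-u\|^2\big),\label{eq:upper}\\
\|\nabla\bar J_{\hat u}(u)\|&\le c\,\big(\|u^+-u\|+\|\hat u-u\|^2\big).\label{eq:lower}
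\end{align}
\end{lemma}

\begin{proof}
Let $w_k(u)=u_k-\pi_k(x_k(u))$ be the deviation from the feedback law, so that $w(u^+)=0$. The map $u\mapsto w(u)$ is a $C^1$ diffeomorphism of the control space: its inverse runs the dynamics with $u_k=\pi_k(x_k)+w_k$.

Along any trajectory, \eqref{eq:square} and \eqref{eq:barl} give
\[
\bar\ell_k(z_k)=V_k(x_k)-V_{k+1}(x_{k+1})+\tfrac12 w_k^\top A_kw_k+R_k(z_k)
\]
for $k<T$, and $\bar\ell_T=V_T+R_T$. The sum telescopes. With $A=\operatorname{diag}(A_1,\dots,A_{T-1})$, we obtain the exact identity
\begin{equation}
\bar J_{\hat u}(u)=V_1(x_1)+\tfrac12\,w(u)^\top A\,w(u)+\sum_{k=1}^TR_k(z_k(u)).
\label{eq:identity}
\end{equation}
The first term does not depend on $u$. By Lemma~\ref{lem:contact} and Taylor's theorem, $\nabla R_k(z_k(u))=O(\|z_k(u)-\hat z_k\|^2)=O(\|u-\hat u\|^2)$. Differentiating \eqref{eq:identity} therefore gives
\begin{equation}
\nabla\bar J_{\hat u}(u)=w'(u)^\top A\,\big(w(u)-w(u^+)\big)+O(\|u-\hat u\|^2).
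\label{eq:gradient}
\end{equation}
The Jacobian $w'(u)$ and the matrix $A$ are invertible, and $w$ and $w^{-1}$ are Lipschitz on bounded sets. Hence the norm of the first term on the right lies between two positive multiples of $\|u-u^+\|$. This yields \eqref{eq:upper} and \eqref{eq:lower}.

It remains to check the dependence on $\hat u$. The function $\bar Q_k$ is $G_k\ell_k$ plus, for $k<T$, a linear combination of the fixed smooth functions $G_k(\phi\circ f_k)$. Here $\phi$ runs over the monomials of degree at most two, and the coefficients are those of $V_{k+1}$. Thus the backward pass only evaluates fixed continuous functions, does arithmetic, and inverts the $A_k$. It follows that admissibility is an open condition. It also follows that $u^+$, $A^{\pm1}$, the maps $w$ and $w^{-1}$, their Jacobians, and the third derivatives of the $R_k$ are jointly continuous in $\hat u$ and their arguments. They are bounded on compact sets, so the constants above are uniform for $\hat u,u\in B$.
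\end{proof}

\begin{theorem}[Local quadratic convergence of FHDP]
\label{thm:main}
Let the $f_k$ be $C^1$, and let $u^*$ and the FHDP iterates $u^{(i)}$ be admissible. Suppose that $u^*$ solves the transformed problem of every iteration, or merely that $\nabla\bar J_{u^{(i)}}(u^*)=0$ for all $i$. Then there are $c,\delta>0$, depending only on the model, the covariances, and $u^*$, such that
\begin{equation}
\|u^{(i+1)}-u^*\|\le c\,\|u^{(i)}-u^*\|^2
\label{eq:main}
\end{equation}
whenever $\|u^{(i)}-u^*\|\le\delta$. If some iterate is this close, the sequence converges to $u^*$. If the iterates are bounded, then \eqref{eq:main} holds for all $i$ with a possibly larger constant.
\end{theorem}

\begin{proof}
Take a closed ball of admissible controls with center $u^*$ and radius $\delta$. Setting $\hat u=u^{(i)}$ and $u=u^*$ in \eqref{eq:upper} gives \eqref{eq:main}. After decreasing $\delta$ so that $c\delta\le1/2$, each step inside the ball at least halves the error. If all errors are at most $M$, then \eqref{eq:main} holds outside the ball with the constant $M/\delta^2$.
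\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thm.~1]{hassan2023} as read in Sec.~\ref{sec:transformed}. By Lemma~\ref{lem:contact}, $A_k$ is the control Hessian of $\bar Q_k$ at $\hat z_k$, so the Hessian hypothesis gives admissibility. The left side of \eqref{eq:main} bounds the error at each stage. We have not used uniqueness or convexity. The relaxation of the $C^3$ assumption was anticipated in \cite[Rem.~2]{hassan2023}.
\end{remark}

\begin{remark}
\label{rem:iff}
Suppose only that the $f_k$ are $C^1$ and that the iterates converge to an admissible $u^*$. By \eqref{eq:upper} and \eqref{eq:lower}, the convergence is quadratic if and only if $\nabla\bar J_{u^{(i)}}(u^*)=O(\|u^{(i)}-u^*\|^2)$. Thus Lemma~\ref{lem:step} accounts for every case of quadratic convergence to an admissible limit.
\end{remark}

\begin{remark}
If the $f_k$ are affine, then $V_{k+1}\circ f_k$ is quadratic and $G_k$ changes it only by a constant. Up to a constant, \eqref{eq:barJ} is then $\sum_k(G_k\ell_k)(z_k)$, so all iterations have the same solutions.
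\end{remark}

\begin{remark}
For DDP with $C^3$ costs and dynamics, take $G_k$ to be the identity. Then $R_k$ is an ordinary Taylor remainder and $\bar J_{\hat u}=J$. The same proof gives local quadratic convergence of DDP to any admissible stationary point of $J$, which is the result quoted as \cite[Lem.~1]{hassan2023}.
\end{remark}

\subsection{Small covariances}
\label{sec:small}
For nonlinear dynamics, a common solution is a real restriction. The following supplement shows what Lemma~\ref{lem:step} gives without it. Let $\sigma=\max_k\|\Sigma_k\|$.

\begin{proposition}[Linear convergence with a small factor]
\label{prop:small}
Let the $\ell_k$ and $f_k$ be $C^3$ with polynomially bounded third derivatives. Let $u^\circ$ be a stationary point of $J$ that is admissible for DDP. Then there are $c,\delta,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, FHDP has a fixed point $u^*$ with $\|u^*-u^\circ\|\le c\sigma$, and
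\[
\|u^+-u^*\|\le c\,(\sigma+\|\hat u-u^*\|)\,\|\hat u-u^*\|
\]
whenever $\|\hat u-u^\circ\|\le\delta$.
\end{proposition}

\begin{proof}
Let $g$ be one of the functions $\ell_k$ or $\phi\circ f_k$, and write $G_kg(z)=\mathbb{E}[g(z+\Lambda_k\xi)]$ with $\xi\sim\mathcal{N}(0,I)$. Its $z$-derivatives up to order three are continuous in $(z,\Lambda_k)$, also at $\Lambda_k=0$. Since $\mathbb{E}[\xi]=0$, Taylor's theorem gives $\nabla(G_kg-g)=O(\sigma)$ on bounded sets.

We may therefore include the $\Lambda_k$ as parameters in the continuity argument of Lemma~\ref{lem:step}. For small $\sigma$, that lemma holds with one constant $c_0$ on a fixed ball $B$ of radius $\delta$ about $u^\circ$. The coefficients of the $V_k$ are $C^1$ in $\hat u$ with jointly continuous derivatives, so they are uniformly bounded and Lipschitz on $B$. By \eqref{eq:barJ}, there is $c_1>0$ such that, for $\hat u,u\in B$,
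\begin{align}
\|\nabla\bar J_{\hat u}(u^\circ)\|&\le c_1\sigma,\label{eq:s1}\\
\|\nabla\bar J_{\hat u}(u)-\nabla\bar J_{u}(u)\|&\le c_1\sigma\,\|\hat u-u\|.\label{eq:s2}
\end{align}
By \eqref{eq:upper} and \eqref{eq:s1}, for small $\sigma$ the map $\hat u\mapsto u^+$ sends the closed ball of radius $2c_0c_1\sigma$ about $u^\circ$ into itself. Brouwer's theorem gives a fixed point $u^*$ there. Taking $\hat u=u=u^*$ in \eqref{eq:lower} shows that $\nabla\bar J_{u^*}(u^*)=0$. The estimate now follows from \eqref{eq:upper} and \eqref{eq:s2} with $u=u^*$.
\end{proof}

\section{Examples}
\label{sec:examples}
To justify the three points of Sec.~\ref{sec:transformed}, we give one counterexample for each. All have $T=2$ and $n=s=1$. We omit additive constants from costs and their Gaussian averages.

\subsection{Moving solution}
Let $\Sigma_1=\sigma I$ and $\Sigma_2=\sigma$ with $0<\sigma<1/3$, and take
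\[
f_1=f(u)=u+u^2,\quad \ell_1=\tfrac12u^2,\quad \ell_2=\tfrac16x^3-\tfrac12\sigma x.
\]
Then $G_2\ell_2=x^3/6$, so $V_2(x)=(yx^2-y^2x)/2$ with $y=f(\hat u)$. Since $G_1f=f$ and $G_1(f^2)=f^2+6\sigma f$, we get
\begin{align*}
\bar Q_1&=\tfrac12u^2+\tfrac12(yf^2-y^2f)+3\sigma yf,\\
\bar J_{\hat u}&=\tfrac12u^2+\tfrac16f^3+3\sigma yf.
\end{align*}
The FHDP step $u^+=\hat u-\bar Q_1'(\hat u)/\bar Q_1''(\hat u)$ is
\[
u^+=\hat u-\frac{\hat u+(1+2\hat u)(3\sigma y+y^2/2)}{1+(1+6\sigma)y+5y^2}=-3\sigma\hat u+O(\hat u^2).
\]
The denominator is always positive, so every control is admissible. From any small nonzero start, the iterates tend to $0$ with error ratio tending to $3\sigma$. The convergence is not quadratic. This agrees with Remark~\ref{rem:iff}, because $\bar J_{\hat u}'(0)=3\sigma y$.

Nevertheless, the hypotheses of \cite[Thm.~1]{hassan2023} hold if $V_2$ is frozen at the limit $\hat u=0$. Then $\bar Q_1''=1$, and $\bar J_0=\tfrac12u^2(1+u(1+u)^3/3)$ has the unique minimizer $0$, since $u(1+u)^3\ge-27/256$.

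For small $\sigma$, the hypotheses also hold if the transformed problem is built from an exact value function, $V_2=\ell_2$ or $V_2=G_2\ell_2$. The transformed cost and $\bar Q_1$ are then polynomials in $(u,\sigma)$ that reduce to $\bar J_0$ at $\sigma=0$. As $\bar J_0'(0)=0$ and $\bar J_0''(0)=1$, both have a positive second derivative and an interior minimizer on a fixed interval about $0$. Hence the theorem is false under each of these readings.

\subsection{Unbounded iterates}
Take $f_1=0$, $\ell_1=|u|$, $\ell_2=0$, and unit covariances. Every iteration has the transformed cost $\mathbb{E}|u+\xi|$, with second derivative $\sqrt{2/\pi}\,e^{-u^2/2}>0$ and unique minimizer $0$. The step is
\[
u^+=\hat u-e^{\hat u^2/2}\int_0^{\hat u}e^{-t^2/2}\,dt.
\]
For $|\hat u|\ge2$, we have $|u^+|\ge e^{\hat u^2/2}-|\hat u|\ge2|\hat u|$. The iterates diverge and $|u^+|/\hat u^2\to\infty$. Thus, with $D$ the whole space, no constant makes \eqref{eq:main} hold for all $i$.

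\subsection{Singular Hessian at the solution}
Take $f_1=u$, $\ell_1=0$, $\ell_2=x^4-6x^2$, and unit covariances. Every iteration has the transformed cost $u^4$, and $A_1=12\hat u^2$. All nonzero controls are admissible, but the solution $0$ is not. The step is $u^+=2\hat u/3$, so the rate is linear.

\section{Conclusion and Discussion}
\label{sec:conclusion}
In this paper, we have derived the local quadratic convergence of FHDP by differentiating the identity \eqref{eq:identity}. The assumptions are $C^1$ dynamics, positive definite control Hessians at the iterates and the solution, and a solution common to the transformed problems of all iterations. The same calculation covers DDP with $C^3$ data.

When the solution moves between iterations, the quadratic rate can be lost. Under the assumptions of Proposition~\ref{prop:small}, the remaining linear factor is at most proportional to the size of the covariances. We have not analyzed the quadrature error of sigma-point implementations or covariances that vary between iterations.

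\end{document}
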